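# Accuracy limits of biomass observers for heterogeneous insect batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Farmed larvae of *Hermetia illucens* cannot be weighed continuously, but the heat they release can be monitored. Tafat, Moreno and Streif proved, under a parameter condition, that two temperatures determine the biomass when all larvae have the same weight. We keep their growth and heat laws and let the initial weights have an unknown distribution on a known interval between zero and the limit weight. The batch remains instantaneously observable, even without their condition. We then determine the least worst-case error in the mean weight that any observer can achieve from a fixed thermal age on, as the bound $\varepsilon$ on the temperature noise tends to zero. If the whole weight range is allowed, this error is asymptotic to $C(\log 1/\varepsilon)^{-2\lambda}$. Here $\lambda$ is a combination of the parameters for which their condition reads $\lambda\ge1$, and $C$ is given in closed form for $\lambda\ge1/2$. For every other interval of positive length we find the exact order, which is always worse than $\varepsilon$. Batches with a number of cohorts proportional to $\log 1/\varepsilon$ already attain these orders.

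## I. Introduction

The black soldier fly, *Hermetia illucens*, is farmed to convert organic waste into protein. Feedback control of this process needs the current biomass, and weighing disturbs the batch. This motivates estimating the biomass from the temperatures of the growing medium and the air.

Tafat, Moreno and Streif [1] analysed this possibility for a model with three states. They showed that two output derivatives determine the dry weight per larva whenever
$$k_7\ge(1-2k_3/k_1)\,k_6, \tag{1}$$
and concluded that both asymptotic and finite-time observers are possible. They have since proposed a biomass observer of super-twisting type [2].

The model of [1] assigns one weight to all larvae. Heat production is nonlinear in the weight, so a batch of unequal larvae does not behave like its average member. It is therefore natural to ask whether observability survives in such a batch, and how accurate an observer can then be.

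Observability of populations has been studied for linear ensembles [3], Bloch equations [4] and size-structured cell cultures [5]. The closest quantitative results concern the extrapolation of analytic functions from noisy data. There, the worst-case error typically follows a power law, whose exponent is often a harmonic measure [6], [7], [8]. Our problem differs because the temperatures give the growth curve only up to a multiple of one exponential, and that multiple must be separated from an arbitrary mixture of logistic curves. We know of no earlier lower bound for this problem.

In this work we prove that the whole weight distribution is observable, and we obtain matching lower and upper bounds on the error in its mean. The lower bounds apply to all causal observers, of any dimension. We assume known parameters and inputs, weights not exceeding the limit weight, and bounded deterministic noise.

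Several tools are classical. The reduction to pairs of indistinguishable states comes from optimal recovery [9]. Elliptic coordinates for two intervals go back to Zolotarev [10]. Moment matching has produced sharp minimax constants in statistics [11]. The passage to finitely many cohorts uses Kane's quadrature theorem [12], [13].

Section II introduces the batch model. Section III states and proves the results, and Section IV concludes.

## II. Temperature model of a heterogeneous batch

We use the parameters $k_i$, the controls $u_1,u_2$ and the outside temperature $d$ of [1]. The medium and air temperatures are $x_2$ and $x_3$, and $r$ denotes the temperature rate function of [1].

### A. Dry biomass weight

The weight $x_1$ of each larva obeys
$$\dot x_1=\big(k_1(1-x_1/k_2)-k_3\big)\,r(x_2)\,x_1 .$$
Let $\rho=k_1-k_3>0$. The limit weight is $\bar x=k_2\rho/k_1$. Define the *thermal age* by $\dot\tau=\rho\,r(x_2)$ and $\tau(0)=0$. A larva with initial relative weight $s=x_1(0)/\bar x$ has relative weight
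$$\xi(\tau,s)=\frac{se^\tau}{1-s+se^\tau}.$$
A *batch* is a probability distribution $\mu$ of $s$. Its mean relative weight is
$$m_\mu(t)=M_\mu(\tau(t)),\qquad M_\mu(\tau)=\int\xi(\tau,s)\,d\mu(s).$$

### B. Temperatures of the medium and the air

The metabolic heat term of [1] can be written as
$$\big[k_6(1-x_1/k_2)+k_7\big]r(x_2)x_1=\beta\dot\tau\,\big[\xi(1-\xi)+\lambda\xi\big],$$
where
$$\beta=\frac{k_6\bar x}{k_1},\qquad \lambda=\frac{k_1k_7+k_3k_6}{k_6(k_1-k_3)}>0 .$$
Condition (1) is equivalent to $\lambda\ge1$. The coefficients $k_6,k_7$ already contain the number of larvae, so the heat term of a batch is the average of this expression. Since $\partial_\tau\xi=\xi(1-\xi)$, we obtain
$$
\begin{aligned}
\dot x_2&=-k_4x_2+k_5x_3-k_8d+\beta\dot\tau\,\big(M_\mu'(\tau)+\lambda M_\mu(\tau)\big),\\
\dot x_3&=k_9x_2-(k_{10}+k_{12}u_1)x_3+k_{11}u_2+(k_{13}+k_{12}u_1)d .
\end{aligned}\tag{2}
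$$
When $\mu$ is a point mass, this is the model of [1].

### C. Synthesis

**Assumption 1.** The parameters are positive and known, with $k_1>k_3$. The function $r$ is known, smooth, positive and bounded. The initial temperatures and the bounded measurable inputs $u_1,u_2,d$ on $[0,t_f]$ are fixed and known. The batch is an unknown probability measure on $[a,b]$, where $0\le a<b\le1$.

We have $0\le M_\mu'+\lambda M_\mu\le\frac14+\lambda$. Hence $x_2,x_3,\tau,m_\mu$ are bounded and Lipschitz on $[0,t_f]$, and $\dot\tau$ is bounded away from zero, uniformly in $\mu$. Fix a thermal age $T>0$ that every batch reaches by time $t_f$, and let $t_\mu$ be the time at which $\mu$ reaches it. Positive constants $C$ depend only on these fixed data and may change from line to line.

Integrating (2) gives
$$x_2(t)=x_2(0)+\int_0^t(-k_4x_2+k_5x_3-k_8d)\,dt'+\beta Q_\mu(\tau(t)), \tag{3}$$
where
$$Q_\mu(\tau)=M_\mu(\tau)-M_\mu(0)+\lambda\int_0^\tau M_\mu$$
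is Lipschitz uniformly in $\mu$. We extend $M_\nu$ and $Q_\nu$ linearly to signed measures $\nu$. The map $M\mapsto Q$ annihilates the *hidden mode* $H(\tau)=e^{-\lambda\tau}$. Variation of constants gives
$$M_\nu(\tau)-M_\nu(0)H(\tau)=Q_\nu(\tau)-\lambda\int_0^\tau H(\tau-\tau')Q_\nu(\tau')\,d\tau' . \tag{4}$$

## III. Observability analysis

We write $\|\cdot\|$ for the total variation of a measure and for the supremum norm of a function. For functions of $\tau$, the supremum is over $[0,T]$. The notation $f\sim g$ means $f/g\to1$, and $f\asymp g$ means $C^{-1}\le f/g\le C$. Throughout,
$$L=\log(1/\varepsilon).$$

**Definition 1 (Optimal error).** A record of a batch is a pair of measurable signals with $|y_1-x_2|\le\varepsilon$ and $|y_2-x_3|\le\varepsilon$. An observer is any rule that computes $\hat m(t)$ from the record on $[0,t]$. The optimal error is
$$E(\varepsilon)=\inf_{\text{observers}}\ \sup_{\mu,\ \text{records}}\ \sup_{t_\mu\le t\le t_f}|\hat m(t)-m_\mu(t)| .$$

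**Definition 2 (Exponents).** Let
$$P(z)=(z-1)(z-e^T)(1-a+az)(1-b+bz),\qquad A=\int_{1-1/b}^1\frac{dz}{\sqrt{|P|}},$$
$$\theta_0=\frac1A\int_{1-1/b}^0\frac{dz}{\sqrt{|P|}},\qquad \theta_\infty=\frac1A\int_{-\infty}^{1-1/a}\frac{dz}{\sqrt{|P|}},$$
with $\theta_\infty=0$ if $a=0$. Set
$$(\theta,p)=\begin{cases}(\theta_\infty,-\lambda)&\text{if $\lambda$ is not an integer and }\theta_\infty>\theta_0,\\ (\theta_0,\lambda)&\text{otherwise.}\end{cases}$$
Thus $\theta=0$ exactly when $b=1$ and, in addition, $a=0$ or $\lambda$ is an integer.

**Definition 3 (Bernstein constant).** For $\alpha>0$, let $B_\alpha$ be the infimum of $\|\sigma\|$ over signed measures on $[0,\infty)$ with $\int\cos(\omega x)\,d\sigma(x)=\omega^\alpha$ for $0\le\omega\le1$.

Constants of this kind arise in Bernstein inequalities for fractional derivatives [14]. We recall in Step 5 below why $1\le B_\alpha\le2$ always, and why $B_\alpha=1$ for $\alpha\ge1$.

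With exact measurements, unequal weights cause no loss of observability.

**Proposition 1.** Under Assumption 1, the exact temperatures on any interval $[0,t]$ with $t>0$ determine $\mu$.

*Proof.* Suppose that $\mu$ and $\tilde\mu$ give the same temperatures, and let $\nu=\mu-\tilde\mu$. Their thermal ages agree, so (3) and (4) give $M_\nu=cH$ on an interval. Both sides are analytic on $\mathbb R$. Since $M_\nu$ is bounded there and $H$ is not, $c=0$. For each $j\ge0$, the polynomial $\partial_\tau^j\xi(0,s)$ has degree exactly $j+1$. As $\nu$ also has zero mass, all its moments vanish, and $\nu=0$. ∎

The main result determines how much of this information survives noise.

**Theorem 1.** Let Assumption 1 hold, and let $\varepsilon\to0$.

(i) If $\theta=0$, and in particular if $[a,b]=[0,1]$, then
$$E(\varepsilon)\sim\frac{\Gamma(1+2\lambda)}{B_{2\lambda}}\;e^{-\lambda T}\Big(\frac{\kappa}{L}\Big)^{2\lambda},\qquad \kappa=\sqrt{1-a}\;K\Big(\sqrt{a+(1-a)e^{-T}}\Big),$$
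where $K(k)=\int_0^{\pi/2}(1-k^2\sin^2x)^{-1/2}dx$.

(ii) In all other cases $0<\theta<1$, and
$$E(\varepsilon)\asymp\varepsilon^{\theta}L^{-p}.$$

*Proof.* We first reduce the problem to approximating $H$ by a difference of two growth curves. An elliptic change of variables then turns this into a trigonometric moment problem.

**Step 1: reduction to the hidden mode.** Define
$$D(\varepsilon)=\sup\{|c| : \|M_\mu-M_{\tilde\mu}-cH\|\le\varepsilon\ \text{for some batches }\mu,\tilde\mu\}.$$
We claim that
$$\tfrac12e^{-\lambda T}D(\varepsilon/C)-C\varepsilon\le E(\varepsilon)\le\tfrac12e^{-\lambda T}D(C\varepsilon)+C\varepsilon . \tag{5}$$
The argument also applies to any subclass of batches, with the same $C$. Write $\nu=\mu-\tilde\mu$.

For the upper bound, consider at time $t$ all batches with $t_\mu\le t$ that are compatible with the record. Let the observer return the midpoint of the range of their mean weights.

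The temperatures of two such batches differ by at most $2\varepsilon$ on $[0,t]$, so their ages differ by at most $C\varepsilon$. By (3), $|Q_\nu|\le C\varepsilon$ on $[0,\tau(t)]$, which contains $[0,T]$. By (4), $|M_\nu-cH|\le C\varepsilon$ on the same interval, with $c=M_\nu(0)$. Therefore $|c|\le D(C\varepsilon)$ and
$$|m_\mu(t)-m_{\tilde\mu}(t)|\le e^{-\lambda T}D(C\varepsilon)+C\varepsilon .$$
The midpoint errs by at most half of this.

For the lower bound, suppose that $\|M_\nu-cH\|\le\delta$ and, by symmetry, that $t_\mu\le t_{\tilde\mu}$. Then $\|Q_\nu\|\le(2+\lambda T)\delta$. For $t\le t_\mu$ it follows that
$$|Q_\mu(\tau(t))-Q_{\tilde\mu}(\tilde\tau(t))|\le C\delta+C\int_0^t|x_2-\tilde x_2| .$$
Apply Gronwall's inequality to (3) and the equation for $x_3$. It shows that the temperatures and ages of the two batches differ by at most $C\delta$ on $[0,t_\mu]$. Hence $t_{\tilde\mu}-t_\mu\le C\delta$.

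By Lipschitz continuity, the temperatures differ by at most $C\delta$ on all of $[0,t_{\tilde\mu}]$. At time $t_{\tilde\mu}$, the means differ by $ce^{-\lambda T}+O(\delta)$. For $\delta=\varepsilon/C$ the two batches share a record up to that time, so any observer misses one of the means by at least half their difference. This proves (5).

**Step 2: diagonalization.** The Schwarz–Christoffel integral of $P^{-1/2}$ maps the upper half-plane onto a rectangle [10]. Normalize the rectangle to have vertices $0,\pi,\pi+ih,ih$, with $h>0$, so that the inverse map $Z$ satisfies
$$Z(0)=1,\quad Z(\pi)=e^T,\quad Z(\pi+ih)=1-\tfrac1a,\quad Z(ih)=1-\tfrac1b .$$
The third value is $\infty$ if $a=0$. By reflection, $Z$ extends to an even elliptic function of order two with periods $2\pi$ and $2ih$. It satisfies
$$Z'^2=-(A/h)^2P(Z). \tag{6}$$
Measuring length along the vertical sides shows that $\theta_0,\theta_\infty\in[0,1)$. It also shows that, modulo periods, $Z$ has its zeros at $ih(1\pm\theta_0)$ and its poles at $\pi+ih(1\pm\theta_\infty)$. Coinciding points count twice.

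Parametrize ages by $\varphi\in[0,\pi]$ and initial weights by $v\in[0,\pi]$ through
$$\tau=\ell(\varphi):=\log Z(\varphi),\qquad 1-1/s=Z(v+ih).$$
Both parametrizations are homeomorphisms. The only zeros of $Z'$ on $[0,\pi]$ are simple zeros at the endpoints, so $\ell'(\varphi)\ge C^{-1}\sin\varphi$.

From now on, measures are written in the variable $v$, and their *moments* are $\hat\nu_n=\int\cos nv\,d\nu$. For a smooth function $f$ on $[0,T]$ and $n\ge0$, put
$$\Lambda_nf=\frac{\sinh nh}{\pi}\int_0^\pi f(\ell(\varphi))\,\ell'(\varphi)\sin n\varphi\,d\varphi .$$
Fourier inversion gives
$$f(\ell(\varphi))\,\ell'(\varphi)=\sum_{n\ge1}\frac{2\Lambda_nf}{\sinh nh}\sin n\varphi . \tag{7}$$
From the definition, and from (7) with $|\sin n\varphi|\le n\sin\varphi$, we obtain
$$|\Lambda_nf|\le Ce^{nh}\|f\|,\qquad \|f\|\le C\sum_{n\ge1}ne^{-nh}|\Lambda_nf| . \tag{8}$$

Now consider the odd elliptic function
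$$g(\varphi)=\xi(\ell(\varphi),s)\,\ell'(\varphi)=\frac{d}{d\varphi}\log\big(1-s+sZ(\varphi)\big).$$
It has residue $1$ at $\pm v+ih$ and residue $-1$ at $\pi+ih(1\pm\theta_\infty)$. Residues at coinciding points are added, and for $s=0$ they cancel. Integrate $ge^{in\varphi}$ around a period rectangle between heights $0$ and $2h$ whose sides avoid the poles. This gives
$$(1-e^{-2nh})\,2i\int_0^\pi g\sin n\varphi\,d\varphi=4\pi i\,e^{-nh}\big[\cos nv-(-1)^n\cosh(nh\theta_\infty)\big].$$
Thus $\Lambda_n\xi(\cdot,s)$ equals the bracket, whose second term does not depend on $s$. For every $\nu$ of zero mass, we conclude that
$$\Lambda_nM_\nu=\hat\nu_n\qquad(n\ge0). \tag{9}$$

**Step 3: coefficients of the hidden mode.** Let $\gamma_n=\Lambda_nH$, so that $\gamma_0=0$. Expand $Z^{-\lambda}=\sum_{n\in\mathbb Z}c_nw^n$ in the variable $w=e^{-i\varphi}$. Integration by parts gives
$$\gamma_n=\lambda^{-1}n\sinh(nh)\,c_n .$$

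We use Darboux's theorem in the following form (apply [15, Theorem VI.5] to the nonnegative powers). Suppose that $\sum c_nw^n$ converges for $1<|w|<R$ and continues analytically across $|w|=R$, except at finitely many points $w_j$. Suppose that near $w_j$ it equals $(1-w/w_j)^{-\alpha_j}f_j(w)$, with $f_j$ holomorphic at $w_j$. Then
$$c_n=\sum_jw_j^{-n}n^{\alpha_j-1}\Big(\frac{f_j(w_j)}{\Gamma(\alpha_j)}+O(1/n)\Big).$$

The first zero and the first pole of $Z$ outside the unit circle are
$$w_0=e^{h(1-\theta_0)},\qquad w_\infty=-e^{h(1-\theta_\infty)}.$$
If $\lambda$ is an integer, $Z^{-\lambda}$ is holomorphic at the poles of $Z$. In every case, therefore, the theorem applies with $R=e^{h(1-\theta)}$.

If $\theta>0$, any zero or pole of $Z$ on this circle is simple. A zero has $\alpha_j=\lambda$ and a pole has $\alpha_j=-\lambda$, so the zero dominates when both occur. Since $1/\Gamma(p)\ne0$,
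$$|\gamma_n|\asymp n^pe^{n\theta h}\qquad\text{for large }n. \tag{10}$$

If $\theta=0$, then $b=1$ and $w_0=e^h$ is a double zero. Here $P'(0)=e^T(1-a)$, so (6) gives
$$Z\sim\frac{A^2e^T(1-a)}{4h^2}\,(1-w/w_0)^2\qquad(w\to w_0).$$
The substitution $z/(1-a+az)=\sin^2x$ shows that
$$A=2e^{-T/2}K\Big(\sqrt{a+(1-a)e^{-T}}\Big).$$
The leading coefficient of $Z$ is therefore $(\kappa/h)^2$. Our branch of $Z^{-\lambda}$ is positive on $1\le w<w_0$, so the holomorphic factor at $w_0$ has value $(h/\kappa)^{2\lambda}$. A pole of $Z$ lies on the circle only if $a=0$, and it is then double. With $\alpha=2\lambda$, we obtain
$$\gamma_n=\gamma\,n^\alpha+\gamma'(-1)^n(1+n)^{-\alpha}+O\big((1+n)^{\alpha-1}\big),\qquad \gamma=\frac{(h/\kappa)^\alpha}{\Gamma(1+\alpha)}, \tag{11}$$
for some real constant $\gamma'$.

**Step 4: the case $\theta>0$.** Suppose that $\|M_\mu-M_{\tilde\mu}-cH\|\le\varepsilon$. By (8) and (9),
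$$|c\gamma_n|\le2+C\varepsilon e^{nh}.$$
Taking $n=\lfloor L/h\rfloor$ and using (10) gives $D(\varepsilon)\le C\varepsilon^\theta L^{-p}$.

We now construct two batches that attain this order. Put $W_n=(1+n)^pe^{n\theta h}$, and let
$$e_n=\frac{2\gamma_n}{\sinh nh}=O(W_ne^{-nh}).$$
By (7),
$$F(\varphi):=\frac{H(\ell(\varphi))\,\ell'(\varphi)}{\sin\varphi}=\sum_{n\ge1}e_n\frac{\sin n\varphi}{\sin\varphi}.$$
The coefficient of $e^{ij\varphi}$ in $F$ is $e_{|j|+1}+e_{|j|+3}+\cdots$. This is $O(W_{|j|}e^{-|j|h})$ because $\theta<1$. The partial sum $F_N$ over $|j|<N$ therefore satisfies
$$\|F-F_N\|\le CW_Ne^{-Nh},\qquad F_N(\varphi)\sin\varphi=\sum_{n=1}^Ne_n'\sin n\varphi,$$
where $|e_n'|\le CW_ne^{-nh}$ uniformly in $N$.

Let $\nu$ be the measure with density
$$\frac1\pi\sum_{n=1}^Ne_n'\sinh(nh)\cos nv .$$
It has zero mass. Since $\theta>0$, its density is at most $C_1W_N$ in absolute value, for a constant $C_1$. By (7) and (9), $M_\nu(\ell)\,\ell'=F_N\sin\varphi$. As $\ell'\ge C^{-1}\sin\varphi$, this gives
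$$\|M_\nu-H\|\le CW_Ne^{-Nh}.$$

Set $c=1/(\pi C_1W_N)$. Then $\tilde\mu=dv/\pi$ and $\mu=\tilde\mu+c\nu$ are batches, and $\|M_\mu-M_{\tilde\mu}-cH\|\le Ce^{-Nh}$. This is at most $\varepsilon$ for some $N=L/h+O(1)$, and for that $N$ we have $c\asymp\varepsilon^\theta L^{-p}$. The terms $C\varepsilon$ in (5) are negligible because $\theta<1$. This proves (ii).

**Step 5: an extremal moment problem.** We use Pólya's criterion [16]: a continuous convex function on $[0,\infty)$ that equals $1$ at zero and tends to zero is the cosine transform of a probability measure.

We first check the stated values of $B_\alpha$. Taking $\omega=1$ gives $B_\alpha\ge1$. For $\alpha<1$, the criterion applied to $(1-\omega^\alpha)_+$ gives $B_\alpha\le2$. For $\alpha\ge1$, it shows that $(1-|\omega|)_+^\alpha$ has a nonnegative Fourier transform. Hence, on $[-1,1]$,
$$(1-|\omega|)^\alpha=\sum_{j\ge0}a_j\cos\pi j\omega,\qquad a_j\ge0,\quad\sum a_j=1 .$$
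Replacing $\omega$ by $1-\omega$ gives $\omega^\alpha=\sum(-1)^ja_j\cos\pi j\omega$ on $[0,1]$. Thus $B_\alpha=1$.

Now let $\theta=0$ and $\alpha=2\lambda$. Let $R_N$ be the least total variation of a signed measure on $[0,\pi]$ with moments $\gamma_0,\dots,\gamma_N$. The minimum is attained by weak-* compactness. We claim that
$$R_N\sim\gamma B_\alpha N^\alpha . \tag{12}$$
Below, a measure is *folded* onto $[0,\pi]$ by the map $x\mapsto\arccos(\cos x)$, which preserves its moments.

The second term of (11) is the moment sequence of a fixed finite measure. To see this, apply Pólya's criterion to $(1+\omega)^{-\alpha}$, fold, and reflect by $v\mapsto\pi-v$. For $n\le N$, the third term is matched by a cosine polynomial density. By Parseval's identity, its $L^1$ norm is at most
$$C\Big(\sum_{n\le N}(1+n)^{2\alpha-2}\Big)^{1/2}=o(N^\alpha).$$
Hence $R_N=\gamma N^\alpha S_N+o(N^\alpha)$, where $S_N$ is the least total variation for the moments $(n/N)^\alpha$, $0\le n\le N$. It remains to show that $S_N\to B_\alpha$.

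Rescaling a measure from Definition 3 by $x\mapsto x/N$ and folding it gives $S_N\le B_\alpha$.

Conversely, rescale a minimizer for $S_N$ by $v\mapsto Nv$ to obtain a measure $\sigma_N$ on $[0,\pi N]$. Pass to a subsequence along which $S_N$ tends to its lower limit and $\sigma_N$ converges weak-* to a measure $\sigma$. Then $\|\sigma\|\le\liminf S_N$. Take an even $\psi\in C_c^\infty(-1,1)$, and put $\Psi(x)=\int\psi(\omega)\cos\omega x\,d\omega$. Poisson summation gives
$$\frac1N\sum_{n\in\mathbb Z}\psi\Big(\frac nN\Big)\Big|\frac nN\Big|^\alpha=\int\sum_{j\in\mathbb Z}\Psi(x+2\pi Nj)\,d\sigma_N(x).$$
Since $\Psi$ decays rapidly, the sum over $j\neq0$ tends to zero uniformly on $[0,\pi N]$. In the limit,
$$\int\psi(\omega)|\omega|^\alpha d\omega=\int\Psi\,d\sigma .$$
The cosine transform of $\sigma$ is continuous, so it equals $\omega^\alpha$ on $[0,1]$. Therefore $B_\alpha\le\liminf S_N$, which proves (12).

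**Step 6: the case $\theta=0$.** For the upper bound, take $N=\lfloor(L-\sqrt L)/h\rfloor$. Suppose that $\nu=\mu-\tilde\mu$ satisfies $\|M_\nu-cH\|\le\varepsilon$. By (8) and (9),
$$|\hat\nu_n-c\gamma_n|\le Ce^{-\sqrt L}\qquad(0\le n\le N).$$
Adding a cosine polynomial density of norm $O(Ne^{-\sqrt L})=o(1)$ makes these moments equal to $c\gamma_n$. Hence $|c|R_N\le2+o(1)$.

For the lower bound, take $N=\lceil(L+\sqrt L)/h\rceil$ and let $\nu$ be a minimizer for $R_N$. It has zero mass, so its positive and negative parts each have mass $R_N/2$. With $c=2/R_N$, the measures $\mu=c\nu^+$ and $\tilde\mu=c\nu^-$ are batches.

Put $f=M_\mu-M_{\tilde\mu}-cH$. By (9), $\Lambda_nf=0$ for $n\le N$. By (11) and (12), $|\Lambda_nf|\le C(n/N)^\alpha$ for $n>N$. Thus (8) gives $\|f\|\le CNe^{-Nh}$, which is at most $\varepsilon$ for small $\varepsilon$.

Both choices of $N$ satisfy $N\sim L/h$. By (12),
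$$D(\varepsilon)\sim\frac{2\,\Gamma(1+\alpha)}{B_\alpha}\Big(\frac\kappa L\Big)^{\alpha}.$$
Multiplying $\varepsilon$ by a constant does not change this asymptotic formula, so (5) proves (i). ∎

**Remark 1.** The optimum can be compared with a first-order observer in the style of Bastin and Dochain [17]:
$$\hat m=\zeta+y_1/\beta,\qquad \dot\zeta=-\lambda\rho\,r(y_1)\,\hat m+(k_4y_1-k_5y_2+k_8d)/\beta .$$
By (2), the quantity $m_\mu-x_2/\beta$ solves the same equation with exact temperatures. With $\hat m(0)=(a+b)/2$, the error is thus at most $\frac{b-a}2e^{-\lambda\tau}+C\varepsilon$. For $[a,b]=[0,1]$, Theorem 1 says that the best observer improves on this only by a factor of order $L^{2\lambda}$. For $\lambda=1$ the factor is asymptotically $L^2/(4\kappa^2)$, which is at most $L^2/\pi^2$.

**Remark 2.** The logarithmic law requires the admissible weights to reach the limit weight. If all larvae are known to start small, the law is a power with exponent below one. For example, $a=0.01$, $b=0.05$ and $T=0.1$ give $\theta\approx0.55$. For $a>0$ and $b=1$, the law is logarithmic exactly when $\lambda$ is an integer. The equality case of (1) is the first of these exceptional values. The constants in (ii) are not claimed to be uniform in $\lambda$.

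A real batch contains only finitely many weights. Let $E_G$ and $D_G$ be defined like $E$ and $D$, but over batches made of $G$ equally large cohorts. These are averages of $G$ point masses, not necessarily distinct. The case $G=1$ is the model of [1]. The next result shows that logarithmically many cohorts already cause the full loss of accuracy.

**Theorem 2.** Under Assumption 1, there is a constant $C$ such that the following hold for small $\varepsilon$.

(i) $E_G(\varepsilon)\asymp E(\varepsilon)$, uniformly in $G\ge CL$. If $\theta=0$ and $G/L\to\infty$, then $E_G(\varepsilon)\sim E(\varepsilon)$.

(ii) If $\lambda$ is not an integer, then $E_G(\varepsilon)\le C^G\varepsilon$ for all $G\ge1$. For such $\lambda$, the threshold $CL$ in (i) therefore cannot be replaced by $o(L)$.

*Proof.* (i) We use Kane's theorem [12, Proposition 20], in the form of [13, Proposition 2.1]. Combined with Bernstein's $L^1$ inequality, even extension and folding, it gives the following statement. If a probability density on $[0,\pi]$ is at least $\eta/\pi$ and $G>\pi N/\eta$, then some average of $G$ point masses has the same moments up to order $N$.

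Take $N=\lceil2L/h\rceil$, $G\ge16N$ and $\eta=4N/G$. For any batch $\mu$, the measure $(1-2\eta)\mu+2\eta\,dv/\pi$ has the same moments up to order $N$ as some density bounded below by $\eta/\pi$. To obtain this density, approximate $\mu$ weakly by probability densities and correct the moments by a cosine polynomial. The correction tends to zero uniformly.

Kane's theorem therefore replaces any pair $\mu,\tilde\mu$, with difference $\nu$, by two $G$-cohort batches whose difference $\nu'$ satisfies
$$\hat\nu'_n=(1-2\eta)\hat\nu_n\qquad(n\le N).$$
By (8) and (9),
$$\|M_{\nu'}-(1-2\eta)M_\nu\|\le CNe^{-Nh}\le\varepsilon/2 .$$
Hence $D_G(\varepsilon)\ge(1-8N/G)\,D(\varepsilon/2)$. Since also $E_G\le E$, the claims follow from (5) and Steps 4 and 6.

(ii) Let two $G$-cohort batches have initial weights $s_1,\dots,s_{2G}$ in total, and suppose that their difference satisfies $\|M_\nu-cH\|\le\varepsilon$. The polynomial
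$$q(z)=\prod_{i=1}^{2G}(1-s_i+s_iz)=\sum_{j=0}^{2G}q_jz^j$$
has nonnegative coefficients with sum $1$. Clearing denominators gives, for some real numbers $q_j^*$,
$$f(\tau):=q(e^\tau)\big(M_\nu(\tau)-cH(\tau)\big)=\sum_{j=0}^{2G}\big(q_j^*e^{j\tau}-cq_je^{(j-\lambda)\tau}\big),\qquad\|f\|\le e^{2GT}\varepsilon .$$
The $J=4G+2$ exponents $\omega_1<\dots<\omega_J$ lie in $[-\lambda,2G]$. Their gaps are at least $\Delta=\operatorname{dist}(\lambda,\mathbb Z)>0$.

Let $\mathcal S$ be the shift of $\tau$ by $T/J$. Apply $\prod_{i\ne j}(\mathcal S-e^{\omega_iT/J})$ to $f$ and evaluate at $\tau=0$. The result has modulus at most $C^J\|f\|$. It equals the coefficient of $e^{\omega_j\tau}$ times a factor of modulus
$$\prod_{i\ne j}\big|e^{\omega_jT/J}-e^{\omega_iT/J}\big|\ge\Big(\frac{e^{-\lambda T}T\Delta}{J}\Big)^{J-1}(j-1)!\,(J-j)!\ge C^{-J}.$$
Every coefficient of $f$ is therefore at most $C^G\varepsilon$ in modulus. Some $q_j$ is at least $1/(2G+1)$, so $D_G(\varepsilon)\le C^G\varepsilon$, and (5) gives the bound on $E_G$.

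Finally, if $G=o(L)$, this bound is $\varepsilon^{1-o(1)}$, which is $o(E(\varepsilon))$ by Theorem 1. ∎

## IV. Conclusion

For weights up to the limit weight, the instantaneous observability found in [1] extends to arbitrary weight distributions and does not need condition (1). The attainable accuracy, however, changes. For non-integer $\lambda$, a batch of equal larvae can be estimated with error $O(\varepsilon)$. An unknown distribution on any interval of positive length makes this impossible. On the full weight range, the optimal error decays only like $(\log1/\varepsilon)^{-2\lambda}$, so no finite-time observer has an error bounded by a positive power of the noise.

These results concern bounded noise and known parameters shared by all larvae. The leading constant in the power-law regime, random noise, and larvae with different growth rates are left open.
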